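# Consistent Alternatives to SHAP Depend on Exponentially Many Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiomatic alternatives to SHAP weaken its axioms in order to evaluate fewer coalitions. We show that a small part of the consistency axiom already rules out polynomial information. Suppose a rule is efficient, treats symmetric features equally and gives null features zero. Suppose also that raising the worth of one coalition never harms a member and never helps a nonmember. Then the rule depends on at least $(4/3)^n$ of the $2^n$ coalitions. Linearity, continuity, anonymity and closeness to SHAP are not assumed. Computing such a rule in $r$ adaptive rounds takes $2^{\Omega(n/r)}$ evaluations. If only the requirement on members is kept, which is classical coalitional monotonicity, the rule still depends on $n^{\Omega(\log n)}$ coalitions. Without the null player property, a polynomial budget forces equal division among all features in some game in which only boundedly many features matter. Any three of the four axioms can be met on all games with $O(n^4)$ coalitions.

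## 1 Introduction

Feature attribution divides the difference between a prediction and its baseline among the $n$ features of a model. SHAP [11] does this with the Shapley value [12] of a game whose players are the features. Its justification is axiomatic. By Young's theorem [15], it is the only efficient and symmetric rule that is *consistent*, meaning that a feature's attribution cannot fall when all its marginal contributions weakly rise. Its drawback is that it depends on all $2^n$ coalitions.

One response is to weaken the axioms until a cheap rule becomes available, as with FESP [5]. Hiraki, Ishihara, Kongo and Shino [7] make the cost itself an axiom. They call a coalition *relevant* if its worth can affect the attribution, and characterize their rule ESENSC, for $n\ge4$, among rules with at most $2n+2$ relevant coalitions. ESENSC comes from repairing an equal surplus rule so that null features receive zero. The unrepaired rule responds in the right direction to a change in the worth of any single coalition. The repaired rule does not.

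We ask whether a larger polynomial budget could avoid this loss, and show that it cannot. Our axiom, *single-coalition consistency*, applies consistency only to pairs of games that differ at one coalition. Together with efficiency, symmetry and the null player property, it admits a continuum of rules, including nonlinear rules that depend on the names of the features. Every one of them has exponentially many relevant coalitions.

The closest earlier bound is Lemma 1 of [7], which derives $2n+2$ relevant coalitions from a different set of axioms. Uribarri and Matakos [14] determine, to leading order, the number of evaluations needed to reproduce SHAP exactly on games of fixed interaction order. That number is polynomial. Characterizations of the Shapley value that use monotonicity [3, 15] make all coalitions relevant, but only because they leave no other rule. Related work studies relevant coalitions for values with level structures [4], nonlinear axiomatic attribution [10], approximate fairness of Shapley estimates [16], and the evaluations forced by incentive axioms in online games [1]. We know of no earlier superpolynomial bound under our axioms.

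The paper has three contributions. First, we prove the exponential bound and extend it to procedures that choose coalitions adaptively in rounds. Second, we examine two ways around it. Giving up the null player property makes a rule with a polynomial budget blind to simple interactions, and weakening consistency to coalitional monotonicity still leaves a superpolynomial cost. Third, we show that each axiom is needed for the bound. For this we construct a continuous rule with $O(n^4)$ relevant coalitions that is efficient, symmetric and null-respecting on all games.

Section 2 defines the information measures and Section 3 the axioms. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 XAI–TU Games and Relevant Coalitions

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *game* is a function $v:2^N\to\mathbb R$, and $v(\emptyset)$ need not be zero. In the XAI–TU game of an observation $x$ [7], $v(S)$ is the average prediction when the features in $S$ are taken from $x$ and the others from a row of the data. Every game arises in this way. Indeed, take two rows $x,x'$ that differ in every feature, and a model with $f(x_S,x'_{N\setminus S})=2v(S)-v(N)$.

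An *attribution rule* $\psi$ assigns a vector $\psi(v)\in\mathbb R^n$ to every game. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. For a family $\mathcal F$ of coalitions, the game $\mathbf 1_{\mathcal F}$ equals $1$ on $\mathcal F$ and $0$ elsewhere. Players $i,j$ are *symmetric* in $v$ if $v(S+i)=v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. Player $i$ is *null* if $v(S+i)=v(S)$ for all $S$.

**Definition 1** ([7]). A coalition $T$ is *relevant* to $\psi$ if $\psi(v)\ne\psi(w)$ for some games $v,w$ that differ only at $T$. The family of relevant coalitions is denoted by $\operatorname{Rel}(\psi)$.

Changing one worth at a time shows that games which agree on $\operatorname{Rel}(\psi)$ receive the same attribution. Thus $|\operatorname{Rel}(\psi)|$ is the least number of evaluations that determine $\psi$ when the coalitions are fixed in advance. We also consider adaptive procedures.

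**Definition 2.** A rule $\psi$ is *computable in $r$ rounds of $q$ evaluations* if a deterministic procedure returns $\psi(v)$, for every $v$, after requesting $r$ batches of at most $q$ worths each. Each batch may depend on the answers to earlier batches. Computation between batches is unrestricted.

## 3 Axioms for Attribution Rules

We study the following four axioms.

- **Efficiency.** $\sum_{i}\psi_i(v)=v(N)-v(\emptyset)$.
- **Symmetry.** If $i$ and $j$ are symmetric in $v$, then $\psi_i(v)=\psi_j(v)$.
- **Null player property.** If $i$ is null in $v$, then $\psi_i(v)=0$.
- **Single-coalition consistency.** If $w(T)>v(T)$ and $w(S)=v(S)$ for all $S\ne T$, then
  - (a) $\psi_i(w)\ge\psi_i(v)$ for every $i\in T$;
  - (b) $\psi_i(w)\le\psi_i(v)$ for every $i\notin T$.

Symmetry is equal treatment within one game. It does not require the rule to commute with relabelings of the features.

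Raising $v(T)$ raises one marginal contribution of each member of $T$ and lowers one of each nonmember. The last axiom is therefore exactly the consistency axiom of [11] restricted to changes at one coalition. Part (a) alone is **coalitional monotonicity**, studied by Young [15] following Shubik [13].

These axioms do not characterize SHAP. Let $\phi$ be the Shapley value, put $h_i=\tanh\phi_i(v)$, and consider
$$
\psi_i(v)=\phi_i(v)+\varepsilon\,\tanh\bigl(v(\{1\})\bigr)\sum_{j\in N}h_ih_j(h_i-h_j).
$$
The added term sums to zero, vanishes at null players, agrees at symmetric players and has bounded derivatives. The coefficient of $v(T)$ in $\phi_i$ is strictly positive for $i\in T$ and strictly negative otherwise. Hence all four axioms hold for every sufficiently small $\varepsilon$.

## 4 The Information Cost of the Axioms

### 4.1 The Exponential Bound

Our main result is the following.

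**Theorem 1.** *Let $\psi$ satisfy efficiency, symmetry, the null player property and single-coalition consistency. For every $1\le s\le n-1$, at least $3^{1-s}\binom ns$ coalitions of size $s$ are relevant to $\psi$. In particular,*
$$
|\operatorname{Rel}(\psi)|\ge(4/3)^n .
$$

SHAP satisfies the four axioms, so the least possible number of relevant coalitions is $2^{\Theta(n)}$. Adaptivity can bring the cost down to a polynomial only if the number of rounds is nearly linear.

**Theorem 2.** *Let $n\ge7$ and $L=\lfloor (n-1)/6\rfloor$. If a rule satisfying the four axioms is computable in $r$ rounds of $q$ evaluations, then*
$$
q>(5/4)^{L/r-1}.
$$
*In particular, polynomially many evaluations require $\Omega(n/\log n)$ rounds.*

Both proofs follow a change in worth that is certain to move the attribution.

**Definition 3.** A *frame of order $t$* for $\psi$ consists of a game $v$, a number $\eta>0$ and disjoint sets $A,C\subseteq N$ with $0<|A|+t<n$. Put
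$$
\mathcal O=\{A\cup S: S\subseteq C,\ |S|=t\},\qquad
z(\mathcal F)=\psi(v+\eta\mathbf 1_{\mathcal F})-\psi(v)\quad(\mathcal F\subseteq\mathcal O).
$$
We require:

- (F1) the players of $C$ are pairwise symmetric in $v$;
- (F2) $z(\mathcal O)\ne0$;
- (F3) $z_i(\mathcal O)=0$ for every $i\notin A\cup C$.

In a frame, raising the coalitions of $\mathcal O$ makes the symmetric class $C$ pay the players of $A$, and nobody else is affected. A frame arises when a null player is turned into an equal member of a voting body.

**Lemma 1.** *Let $\psi$ satisfy efficiency, symmetry and single-coalition consistency. In every frame of order $t$, at least $3^{-t}|\mathcal O|$ coalitions of $\mathcal O$ are relevant.*

To prove this, we raise the coalitions of $\mathcal O$ that meet a growing subset of $C$ and examine the first moment at which the attribution moves. Symmetry and the two halves of consistency force the players already in the subset to be unaffected. The rest of $C$ must therefore pay. This yields frames of order $t-1$ in enough different directions for an averaging argument.

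### 4.2 Rules without the Null Player Property

One might accept a small violation of the null player property in return for a polynomial budget. The next result shows that the violation cannot be small. Call a game *$k$-level* if $v(S)$ depends only on $|S|$ whenever $|S|<k$ or $|S|>n-k$.

**Theorem 3.** *Let $n\ge3$ and $1\le k\le n/2$. Let $\psi$ satisfy efficiency, symmetry and single-coalition consistency, and suppose that*
$$
|\operatorname{Rel}(\psi)|<\min_{k\le s\le n/2}3^{1-s}\binom ns .
$$
*Then $\psi_i(v)=(v(N)-v(\emptyset))/n$ for every $k$-level game $v$ and every $i\in N$.*

The sequence $3^{1-s}\binom ns$ is log-concave, and it is exponentially large at $s=\lfloor n/2\rfloor$. For fixed $k$ and large $n$, the minimum is therefore $3^{1-k}\binom nk$. This threshold is sharp up to a constant factor. The rule
$$
\psi_i(v)=\frac{v(N)-v(\emptyset)}n+\sum_{|T|=k}v(T)\Bigl(\mathbf 1_{\{i\in T\}}-\frac kn\Bigr)
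$$
satisfies the three axioms, has $\binom nk+2$ relevant coalitions, and does not divide equally in every $k$-level game.

For $|K|=2k-1$, the majority game $v(S)=\mathbf 1_{\{|S\cap K|\ge k\}}$ is $k$-level. This gives the following.

**Corollary 1.** *Fix $k$, and consider rules, one for each $n$, that satisfy the three axioms of Theorem 3 and have $o(n^k)$ relevant coalitions. For large $n$, they give every feature $1/n$ in the majority game of any $2k-1$ features. The null features thus receive a share $1-(2k-1)/n$ of the total.*

Under the linear budget of [7], a majority vote of three features is already invisible to every such rule.

### 4.3 Coalitional Monotonicity

Part (b) of consistency is not needed to exclude a polynomial budget.

**Theorem 4.** *Let $\psi$ satisfy efficiency, symmetry, the null player property and coalitional monotonicity. Then*
$$
|\operatorname{Rel}(\psi)|\ge n^{\frac18\log_2n-O(1)},
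$$
*where the implied constant is absolute.*

Without (b), players outside the raised coalitions can absorb the payment, so frames no longer reproduce themselves. The proof instead splits a paying class into two large classes, which can be repeated logarithmically many times.

**Remark 1.** Theorems 1, 2 and 4 remain true if the rule, the axioms and Definitions 1 and 2 are restricted to monotone simple games. They therefore apply to voting power indices. They also remain true on the domain $\mathbb V$ of ESENSC, which consists of the games with $v(\{i\})\ne v(\emptyset)$ or $v(N)\ne v(N-i)$ for some $i$.

### 4.4 Independence of the Axioms

**Proposition 1.** *Any three of the four axioms of Theorem 1 are satisfied on all games by a rule that has at most $(n+1)^4$ relevant coalitions and uses polynomially many arithmetic operations. When single-coalition consistency is the omitted axiom, the rule can also be chosen so that:*

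1. *it is continuous;*
2. *$\psi_i(v)\ge\psi_j(v)$ whenever $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$;*
3. *each $\psi_i(v)$ lies between the least and the greatest marginal contribution of $i$;*
4. *it equals SHAP on 2-additive games, that is, games with no Harsanyi dividend of order above two.*

By comparison, ESENSC is defined only on $\mathbb V$, is discontinuous, and can be negative on monotone games [7]. A polynomial budget removes all three limitations. By Theorem 4, it cannot also restore coalitional monotonicity.

## 5 Conclusion

The exponential information requirement of SHAP survives the removal of linearity, of anonymity and of most of the consistency axiom. It is enough that an efficient, symmetric and null-respecting rule react in the right direction to each single coalition. An alternative to SHAP with polynomially many relevant coalitions must give up one of these four properties, and giving up any one suffices.

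Three questions remain open. Theorem 2 does not exclude a polynomial procedure with $\Omega(n/\log n)$ adaptive rounds. The optimal base in Theorem 1 lies between $4/3$ and $2$. Under coalitional monotonicity alone, we do not know whether the true cost is quasi-polynomial, exponential or in between. Our bounds concern exact axioms and access through coalition worths. They do not restrict estimators that satisfy the axioms only in expectation, or algorithms that read the structure of the model.

## References

[1] H. Aziz, Y. Guo and Z. Sun. Participation incentives in online cooperative games. arXiv:2502.19791, 2025.

[2] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[3] C. Basteck and F. Huettner. Coalitional manipulations and immunity of the Shapley value. arXiv:2310.20415, 2023.

[4] M. Besner. Values for level structures with polynomial-time algorithms, relevant coalition functions, and general considerations. MPRA Paper 101464, 2020.

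[5] C. Condevaux, S. Harispe and S. Mussard. Fair and efficient alternatives to Shapley-based attribution methods. *ECML PKDD 2022*, Springer, 2023.

[6] T. Cormen, C. Leiserson, R. Rivest and C. Stein. *Introduction to Algorithms*, 3rd ed., Section 24.4. MIT Press, 2009.

[7] K. Hiraki, S. Ishihara, T. Kongo and J. Shino. ESENSC: A polynomial-time axiomatic alternative to SHAP. arXiv:2603.00496, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36:225–253, 1988.

[10] W. Li, Z. Liu, Y. Yu and B. K. H. Low. Nonlinear axiomatic attribution for cooperative games. arXiv:2607.09869, 2026.

[11] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

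[12] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317, 1953.

[13] M. Shubik. Incentives, decentralized control, the assignment of joint costs and internal pricing. *Management Science*, 8:325–343, 1962.

[14] G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[15] H. P. Young. Monotonic solutions of cooperative games. *International Journal of Game Theory*, 14:65–72, 1985.

[16] Z. Zhou, X. Xu, R. H. L. Sim, C. S. Foo and B. K. H. Low. Probably approximate Shapley fairness with applications in machine learning. *AAAI*, 2023.

## Appendix

### A. Proof of Lemma 1

Let $\psi$ satisfy efficiency, symmetry and single-coalition consistency. We apply consistency to several coalitions by raising them one at a time. A player who belongs to all the raised coalitions weakly gains, and a player who belongs to none weakly loses.

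Fix a frame. For every $\mathcal F\subseteq\mathcal O$,
$$
\sum_{i\in N}z_i(\mathcal F)=0,\qquad z_i(\mathcal F)\ge0\ \ (i\in A),\qquad z_i(\mathcal F)=0\ \ (i\notin A\cup C). \tag{1}
$$
The first relation follows from efficiency, since $\emptyset,N\notin\mathcal O$. The second follows from (a). For the third, (b) and (F3) give $0\ge z_i(\mathcal F)\ge z_i(\mathcal O)=0$.

For $D\subseteq C$, put
$$
\mathcal O_D=\{T\in\mathcal O:T\cap D\ne\emptyset\},\qquad v_D=v+\eta\mathbf 1_{\mathcal O_D},\qquad z[D]=z(\mathcal O_D).
$$
In $v_D$, the players of $D$ are pairwise symmetric, and so are those of $C\setminus D$. Hence $z[D]$ is constant on each of these two sets. Call $D$ *silent* if $z[D]=0$. The empty set is silent.

**Claim 1.** *Let $D\neq\emptyset$ be silent and let $b\in C\setminus D$. Then $z[D+b]$ vanishes on $D+b$. If $D+b$ is not silent, then $z[D+b]$ is strictly negative on $C\setminus(D+b)$.*

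**Proof of Claim 1.** Every coalition of $\mathcal O_{D+b}\setminus\mathcal O_D$ contains $b$ and misses $D$. For $d\in D$, part (a), symmetry and part (b) give, in this order,
$$
0=z_b[D]\le z_b[D+b]=z_d[D+b]\le z_d[D]=0 .
$$
This proves the first assertion. Now suppose the common value of $z[D+b]$ on $C\setminus(D+b)$ is nonnegative. By (1), all coordinates of $z[D+b]$ are then nonnegative and sum to zero, so $D+b$ is silent. ∎

A *position* is a frame together with a silent set $D$. Its *free players* are $U=C\setminus D$, and its *region* is
$$
\mathcal X=\mathcal O\setminus\mathcal O_D=\{A\cup S:S\subseteq U,\ |S|=t\}.
$$
Its *games* are $v_D+\eta\mathbf 1_{\mathcal F}$ for $\mathcal F\subseteq\mathcal X$. Since $z[D]=0\ne z(\mathcal O)$,
$$
\psi(v_D)\ne\psi(v_D+\eta\mathbf 1_{\mathcal X}). \tag{2}
$$
Call $u\in U$ *pivotal* if $D+u$ is not silent. Let $\mathcal X^{+u}$ and $\mathcal X^{-u}$ consist of the coalitions of $\mathcal X$ that contain and omit $u$, respectively.

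**Claim 2.** *From a position of order $t\ge1$, the following moves are available.*

- *(M1) If $u$ is not pivotal, there is a position of order $t$ with free players $U-u$, region $\mathcal X^{-u}$ and a nonempty silent set.*
- *(M2) If $u$ is pivotal, there is a position of order $t-1$ with free players $U-u$ and region $\mathcal X^{+u}$.*
- *(M3) If $D\ne\emptyset$, $b$ is pivotal and $k$ is not, there is a position of order $t-1$ with free players $U-b-k$ and region $\mathcal X^{-b}\cap\mathcal X^{+k}$.*

*In each case, every game of the new position is a game of the old one.*

**Proof of Claim 2.** For (M1), keep the frame and use the silent set $D+u$. For the other two moves we give a new frame, with the same $\eta$, and use the empty silent set.

For (M2), take the game $v_D$ and the sets $A+u$ and $U-u$. The family of this frame is $\mathcal X^{+u}=\mathcal O_{D+u}\setminus\mathcal O_D$, and (F1) holds. Raising this family changes $\psi$ by $z[D+u]\ne0$, which is (F2). This vector vanishes outside $A\cup C$ by (1), and on $D$ by Claim 1. This is (F3).

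For (M3), take the game $v_{D+b}$ and the sets $A+k$ and $U-b-k$. The family is $\mathcal X^{-b}\cap\mathcal X^{+k}=\mathcal O_{D+b+k}\setminus\mathcal O_{D+b}$, and (F1) holds. Raising this family changes $\psi$ by
$$
y=z[D+b+k]-z[D+b].
$$
Apply Claim 1 twice. For the silent set $D$, it shows that $z[D+b]$ vanishes on $D+b$ and is negative at $k$. For the silent set $D+k$, it shows that $z[D+b+k]$ vanishes on $D+b+k$. Therefore $y_k>0$, which gives (F2). Moreover $y$ vanishes on $D+b$ and, by (1), outside $A\cup C$. This is (F3).

In each move, the new region is contained in $\mathcal X$. The new starting game is obtained from $v_D$ by raising only coalitions of $\mathcal X$ outside the new region. This proves the last assertion. ∎

For a nonempty family $\mathcal F$, let $\delta(\mathcal F)$ be the fraction of its coalitions that are relevant.

**Claim 3.** *Every position of order $t$ has $\delta(\mathcal X)\ge3^{-t}$. If $t\ge1$ and $D\ne\emptyset$, then $\delta(\mathcal X)\ge\frac12\,3^{1-t}$.*

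**Proof of Claim 3.** We use induction on $|U|$. By (2), $\mathcal X$ is nonempty, so $t\le|U|$. If $t=0$ or $t=|U|$, then $\mathcal X$ consists of one coalition, which is relevant by (2).

Otherwise $1\le t<|U|$. Put $c=3^{1-t}$. Double counting gives
$$
\delta(\mathcal X)=\frac1{|U|}\sum_{u\in U}\delta(\mathcal X^{+u})=\frac1{|U|}\sum_{u\in U}\delta(\mathcal X^{-u}). \tag{3}
$$
By (M2), (M1) and the induction hypothesis,
$$
\delta(\mathcal X^{+u})\ge c\ \text{ for pivotal }u,\qquad \delta(\mathcal X^{-u})\ge c/2\ \text{ for nonpivotal }u. \tag{4}
$$

Case (i): $D=\emptyset$. If at least a third of $U$ is pivotal, the first average in (3) is at least $c/3$. Otherwise the second is at least $\frac23\cdot\frac c2=c/3$.

Case (ii): $D\ne\emptyset$. If at least half of $U$ is pivotal, the first average is at least $c/2$. Otherwise, let $b$ be any pivotal player. More than half of the players $k\in U-b$ are nonpivotal, so (M3) and the induction hypothesis give
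$$
\delta(\mathcal X^{-b})=\frac1{|U|-1}\sum_{k\in U-b}\delta(\mathcal X^{-b}\cap\mathcal X^{+k})\ge c/2 .
$$
Together with (4), this shows that $\delta(\mathcal X^{-u})\ge c/2$ for every $u\in U$. Hence $\delta(\mathcal X)\ge c/2$ by (3). ∎

Lemma 1 is the case $D=\emptyset$ of Claim 3. ∎

### B. Proof of Theorem 1

Fix $j\in N$ and $1\le s\le n-1$. Define
$$
w(S)=\mathbf 1_{\{|S-j|\ge s\}},\qquad \mathcal O=\{T: j\in T,\ |T|=s\}. \tag{5}
$$
Player $j$ is null in $w$, so $\psi_j(w)=0$. The other players are pairwise symmetric in $w$. The game $w+\mathbf 1_{\mathcal O}$ is $S\mapsto\mathbf 1_{\{|S|\ge s\}}$, in which symmetry and efficiency give $j$ the attribution $1/n$. Thus $w$, $\eta=1$, $A=\{j\}$ and $C=N-j$ form a frame of order $s-1$. Condition (F3) is vacuous.

By Lemma 1, at least $3^{1-s}\binom{n-1}{s-1}$ relevant coalitions of size $s$ contain $j$. Summing over $j$ counts each coalition $s$ times, so at least $3^{1-s}\binom ns$ coalitions of size $s$ are relevant. Finally, for $n\ge2$,
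$$
\sum_{s=1}^{n-1}3^{1-s}\binom ns=3(4/3)^n-3-3^{1-n}\ge(4/3)^n. \qquad ∎
$$

### C. Proof of Theorem 2

We use a round-by-round adversary argument, a standard device in lower bounds for parallel computation [2, 9]. The moves of Claim 2 supply the adversary's strategy.

Consider a position with $t\ge1$ and a family $\mathcal P\subseteq\mathcal X$, and put $p=t/|U|$. On average, a free player belongs to $p|\mathcal P|$ coalitions of $\mathcal P$. Choose $b\in U$ that belongs to at least this many, and $k\in U$ that belongs to at most this many. A *step* is the first applicable one of the following.

1. If $b$ is not pivotal, apply (M1) to $b$.
2. If $k$ is pivotal, apply (M2) to $k$.
3. If $D\ne\emptyset$, apply (M3) to $b$ and $k$.
4. Otherwise apply (M1) to $k$. The silent set is now nonempty. Restrict $\mathcal P$ to the new region, recompute $p,b,k$, and apply the first applicable one of 1–3.

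The final move of a step leaves at most $\max(p,1-p)\,|\mathcal P|$ coalitions of $\mathcal P$ in the region. A step decreases $t$ by at most one and $|U|-t$ by at most two, and increases neither.

Start from the frame (5) with $s=2L+2\le n-1$ and the empty silent set. Initially $t=2L+1$ and $4L-1\le|U|-t\le4L+4$. Before every move of the first $L$ steps, we therefore have
$$
L+2\le t\le2L+1,\qquad 2L\le|U|-t\le4L+4 .
$$
Hence $1/5\le p\le3/5$, and each of these steps multiplies the number of coalitions of $\mathcal P$ in the region by at most $4/5$.

Let $\kappa=\lfloor\log_{5/4}q\rfloor+1$, and suppose that $r\kappa\le L$. Let $\mathcal P$ be the part of the first batch that lies in the region. After $\kappa$ steps none of it remains, because $q(4/5)^\kappa<1$. The games of a position agree outside its region. So all games of the current position give the same answers to the first batch, and the procedure requests the same second batch for all of them.

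Repeat this for each of the $r$ batches. By the last assertion of Claim 2, earlier answers remain fixed. All games of the final position then produce the same answers throughout, and hence the same output. This contradicts (2). Therefore $r(1+\log_{5/4}q)\ge r\kappa>L$. ∎

### D. Proof of Theorem 3

Let $v$ be $k$-level, put $e=(v(N)-v(\emptyset))/n$, and suppose that $\psi(v)\ne(e,\dots,e)$. Call a coalition *middle* if its size lies in $[k,n-k]$, and fix $M>\max_S|v(S)|$. All games below agree with $v$ on the other coalitions.

Let $v^{+i}$ equal $M$ on the middle coalitions that contain $i$ and $-M$ on those that omit $i$. Define $v^{-i}$ with the opposite signs. If the middle worths of a game $w$ lie in $[-M,M]$, consistency gives
$$
\psi_i(v^{-i})\le\psi_i(w)\le\psi_i(v^{+i}). \tag{6}
$$

**Claim 4.** *$\psi_i(v^{+i})>e$ for every $i\in N$.*

**Proof of Claim 4.** By efficiency, some player $a$ has $\psi_a(v)>e$, and so $\psi_a(v^{+a})>e$. Given $i$, choose $j\notin\{a,i\}$. The players other than $a$ are symmetric in $v^{+a}$, so $\psi_j(v^{+a})<e$. By (6), $\psi_j(v^{-j})<e$. The players other than $j$ are symmetric in $v^{-j}$, so $\psi_i(v^{-j})>e$. Applying (6) once more proves the claim. ∎

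The *small side* of a coalition $T$ is $T$ if $|T|\le n/2$, and $N\setminus T$ otherwise.

**Claim 5.** *For each $i$ there is $s\in[k,n/2]$ such that at least $3^{1-s}\binom{n-1}{s-1}$ relevant coalitions have a small side of size $s$ containing $i$.*

**Proof of Claim 5.** Let $v^0$ equal $-M$ on the middle coalitions of size at most $n/2$, and $M$ on the larger ones. All players are symmetric in $v^0$, so $\psi_i(v^0)=e$. Transform $v^0$ into $v^{+i}$ one coalition size at a time. The players of $N-i$ stay symmetric, and by Claim 4 some stage changes $\psi$.

If this stage concerns a size $s\le n/2$, it raises by $2M$ all coalitions of size $s$ that contain $i$. This is a frame of order $s-1$ with $A=\{i\}$ and $C=N-i$, and Lemma 1 applies.

Otherwise, for some $s\in[k,n/2)$, it lowers by $2M$ all coalitions of size $n-s$ that omit $i$. Define $w^*(S)=-w(N\setminus S)$ and $\psi^*(w)=\psi(w^*)$. The rule $\psi^*$ satisfies the same three axioms, with (a) and (b) exchanging roles. Its relevant coalitions are the complements of those of $\psi$. Under $w\mapsto w^*$, the stage raises all coalitions of size $s$ that contain $i$, so Lemma 1 applies to $\psi^*$. ∎

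Let each relevant middle coalition divide one unit equally among the members of its small side. By Claim 5, each player receives at least
$$
\frac1s\,3^{1-s}\binom{n-1}{s-1}=\frac1n\,3^{1-s}\binom ns
$$
for some $s\in[k,n/2]$. Summing over the players contradicts the assumed bound on $|\operatorname{Rel}(\psi)|$. ∎

### E. Proof of Theorem 4

We use Hoeffding's inequality for sampling without replacement [8]. If $X$ counts the marked items in a uniform sample of $t$ distinct items, then $\Pr(X\ge\mathbb EX+x)\le e^{-2x^2/t}$ for $x\ge0$.

We may assume that $n$ is large. Put $\mathcal Q=\operatorname{Rel}(\psi)$ and $a=\lfloor\frac12\log_2(n-1)\rfloor$. We may also assume $|\mathcal Q|\le2^{a^2}$, since otherwise the bound holds. Let $g_0=O(\log a)$ be the least integer with $2^{g_0}-1\ge8(a^2+1)$. Then
$$
2|\mathcal Q|\,e^{-t/8}<1\qquad\text{for all }t\ge2^{g_0}-1. \tag{7}
$$

A *block frame of grade $g$* consists of a game $v$, a partition $N=A\cup C_1\cup\dots\cup C_\ell$ with $A\neq\emptyset$, and integers $g_1,\dots,g_\ell\ge g$, such that:

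- for each $e$, $|C_e|\ge4^{g_e}$ and the players of $C_e$ are pairwise symmetric in $v$;
- $\psi(v+\mathbf 1_{\mathcal O})\ne\psi(v)$, where $\mathcal O=\{T\supseteq A:|T\cap C_e|=2^{g_e}-1\text{ for all }e\}$.

The second condition implies $\mathcal Q\cap\mathcal O\ne\emptyset$. Also $\emptyset,N\notin\mathcal O$. The construction (5) with $s=2^a$ gives a block frame of grade $a$; it did not use consistency.

**Claim 6.** *Given a block frame of grade $g\ge g_0$ with family $\mathcal O$, there is one of grade $g-1$ whose family $\mathcal O'\subseteq\mathcal O$ satisfies $|\mathcal Q\cap\mathcal O'|\le2^{1-g}|\mathcal Q\cap\mathcal O|$.*

**Proof of Claim 6.** Put $z(\mathcal F)=\psi(v+\mathbf 1_{\mathcal F})-\psi(v)$. The vector $z(\mathcal O)$ is nonzero, sums to zero, is nonnegative on $A$, and is constant on each $C_e$. It is therefore negative on some class $C=C_e$. Put
$$
h=g_e,\qquad\theta=2^{h-1},\qquad t=2\theta-1,\qquad\mu=\lfloor|C|/4\rfloor\ge4^{h-1}.
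$$
For $B\subseteq C$, let $\mathcal M_B=\{T\in\mathcal O:|T\cap B|\ge\theta\}$. Every $T\in\mathcal O$ has $2\theta-1$ members in $C$, so $\mathcal M_{C\setminus B}=\mathcal O\setminus\mathcal M_B$.

Order $C$ uniformly at random, and let $B_0$ and $B_1$ be its first and last $\mu$ players. For $T\in\mathcal O$, the mean of $|T\cap B_0|$ is at most $t/4$. Hoeffding's inequality gives $\Pr(T\in\mathcal M_{B_0})\le e^{-t/8}$, and likewise for $B_1$. By (7), we can fix an order for which neither $\mathcal M_{B_0}$ nor $\mathcal M_{B_1}$ meets $\mathcal Q$. Then
$$
z(\mathcal M_{B_0})=0,\qquad z(\mathcal M_{C\setminus B_1})=z(\mathcal O). \tag{8}
$$

By symmetry, $z(\mathcal M_B)$ takes a common value $\alpha(B)$ on $B$ and a common value $\beta(B)$ on $C\setminus B$. For $k\in C\setminus B$,
$$
\mathcal M_{B+k}\setminus\mathcal M_B=\{T\in\mathcal O:k\in T,\ |T\cap B|=\theta-1\}. \tag{9}
$$
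All these coalitions contain $k$, so coalitional monotonicity gives $\alpha(B+k)\ge\beta(B)$.

Enlarge $B_0$ to $C\setminus B_1$ one player at a time. By (8), $\alpha$ starts at zero and ends negative. At some stage, therefore, $\alpha(B)>\alpha(B+k_0)\ge\beta(B)$. Fix this $B$, and note that $|B|\ge\mu$ and $|C\setminus B|\ge\mu+1$.

Now let $k$ be *any* player of $C\setminus B$. The vector $z(\mathcal M_B)$ takes different values at $k$ and on $B$, whereas $z(\mathcal M_{B+k})$ takes the same value. Thus raising the family (9) in the game $v+\mathbf 1_{\mathcal M_B}$ changes $\psi$.

Move $k$ to $A$, and replace $C$ by the two classes $B$ and $C\setminus(B+k)$. Each has at least $4^{h-1}$ players, and the coalitions in (9) have exactly $2^{h-1}-1$ members in each. So for every $k\in C\setminus B$, the family (9) belongs to a block frame of grade $g-1$.

A coalition lies in (9) for at most $\theta$ choices of $k$. For some $k$, the family (9) therefore contains at most a fraction $\theta/\mu\le2^{1-h}\le2^{1-g}$ of $\mathcal Q\cap\mathcal O$. ∎

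Apply Claim 6 for $g=a,a-1,\dots,g_0$. The last family still meets $\mathcal Q$. Hence
$$
\log_2|\mathcal Q|\ge\sum_{g=g_0}^a(g-1)=\frac{a^2}2-O(a)=\frac{(\log_2n)^2}8-O(\log n). \qquad ∎
$$

### F. Proof of Remark 1

The proofs of Theorems 1, 2 and 4 use only games $w+\mathbf 1_{\mathcal F}$ with $w,\mathcal O$ as in (5) and $\mathcal F\subseteq\mathcal O$. These games equal $0$ below size $s$, equal $1$ above size $s$, and take values in $\{0,1\}$ at size $s$. They are therefore monotone simple games.

For $\mathbb V$, fix $0<\varepsilon<1/n$ and replace $w$ by $w'(S)=w(S)-\varepsilon|S-j|$. Player $j$ is still null, and the others are still symmetric. The game $w'+\mathbf 1_{\mathcal O}$ is obtained from the symmetric game $S\mapsto\mathbf 1_{\{|S|\ge s\}}-\varepsilon|S|$ by raising every coalition that contains $j$. By (a),
$$
\psi_j(w'+\mathbf 1_{\mathcal O})\ge(1-\varepsilon n)/n>0=\psi_j(w').
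$$
So $w'$ can take the place of $w$ in all three proofs. Every game involved, including the intermediate ones, has $v(\{i\})-v(\emptyset)\in\{-\varepsilon,1-\varepsilon\}$ for $i\ne j$, and so lies in $\mathbb V$. ∎

### G. Independence of the Axioms: Proof of Proposition 1

As in [7], put
$$
b_i=\tfrac12\bigl(v(\{i\})-v(\emptyset)+v(N)-v(N-i)\bigr),\qquad R=v(N)-v(\emptyset)-\sum_{i\in N}b_i .
$$
Let $P_j=\{1,\dots,j\}$, with $P_0=\emptyset$. Three of the four cases are immediate.

- The rule $\psi_i=b_i$ satisfies all axioms except possibly efficiency.
- The rule $\psi_i=v(P_i)-v(P_{i-1})$ satisfies all axioms except symmetry.
- Equal division satisfies all axioms except the null player property.

For the remaining case, we distribute the residual $R$ by shortest-path distances. This uses the standard link between distances and difference constraints [6].

Add a fictitious player $0$, who is deleted from any set before it is read as a coalition. Put $N_0=N+0$ and $b_0=0$. Let
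$$
\mathcal Q=\bigl\{(P_j\cup\{x,y\})\setminus\{u\}:\ 0\le j\le n,\ x,y,u\in N_0\bigr\}.
$$
This family has at most $(n+1)^4$ coalitions, including all those of sizes $0,1,n-1,n$. For distinct $i,j\in N_0$, define
$$
\ell(i,j)=\max\bigl\{v(T+j)-v(T+i):\ T\subseteq N\setminus\{i,j\},\ T+i\in\mathcal Q,\ T+j\in\mathcal Q\bigr\}.
$$
The choices $T=\emptyset$ and $T=N\setminus\{i,j\}$ are admissible, and the average of their two terms is $b_j-b_i$. Hence the arc lengths $c(i,j)=\ell(i,j)-b_j+b_i$ are nonnegative. With these lengths, let $d_j^+$ be the distance from $0$ to $j$, and $d_j^-$ the distance from $j$ to $0$.

**Claim 7.** *For every $j\in N$, $\ b_j-d_j^-\le v(P_j)-v(P_{j-1})\le b_j+d_j^+$.*

**Proof of Claim 7.** Put $S=P_{j-1}$, and let $0=p_0,p_1,\dots,p_m=j$ be any simple path in $N_0$. We transform $S$ into $S+j$ within $\mathcal Q$, using each exchange "replace $p_{x-1}$ by $p_x$" exactly once.

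Let $0=h_0<h_1<\dots<h_r=m$ be the indices with $p_h\notin S$. For $e=1,\dots,r$, put $W=S\cup\{p_{h_{e-1}},p_{h_e}\}$. This set contains $p_x$ for all $h_{e-1}\le x\le h_e$. Pass through the coalitions
$$
W-p_{h_e},\quad W-p_{h_e-1},\quad\dots,\quad W-p_{h_{e-1}} .
$$
They belong to $\mathcal Q$ and lead from $S+p_{h_{e-1}}$ to $S+p_{h_e}$. The passage from $W-p_x$ to $W-p_{x-1}$ replaces $p_{x-1}$ by $p_x$. It therefore changes $v$ by an amount between $-\ell(p_x,p_{x-1})$ and $\ell(p_{x-1},p_x)$. Summing over all exchanges gives
$$
b_j-\sum_{x=1}^mc(p_x,p_{x-1})\le v(S+j)-v(S)\le b_j+\sum_{x=1}^mc(p_{x-1},p_x).
$$
Choose a shortest path for each of the two inequalities. ∎

Summing Claim 7 over $j$ gives $-\sum_jd_j^-\le R\le\sum_jd_j^+$. We may therefore define
$$
\psi_j(v)=
\begin{cases}
b_j+R\,d_j^+\big/\sum_{i\in N}d_i^+&\text{if }R>0,\\[2pt]
b_j&\text{if }R=0,\\[2pt]
b_j+R\,d_j^-\big/\sum_{i\in N}d_i^-&\text{if }R<0.
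\end{cases}
$$
This rule is efficient, depends only on $\mathcal Q$, and takes polynomially many operations.

We have $\psi=b+\lambda d^+$ or $\psi=b-\lambda d^-$ for some $\lambda\in[0,1]$. Set $\psi_0=d_0^\pm=0$. The triangle inequality gives $d_j^+-d_i^+\le c(i,j)$ and $d_i^--d_j^-\le c(i,j)$. In both cases,
$$
\psi_j-\psi_i\le\ell(i,j)\le\max_{T\subseteq N\setminus\{i,j\}}\bigl(v(T+j)-v(T+i)\bigr)\qquad(i\ne j\text{ in }N_0).
$$
For $i,j\in N$, this gives property 2 and hence symmetry. For $i=0$ or $j=0$, it gives property 3 and hence the null player property.

The quantities $b$, $R$ and $d^\pm$ are continuous in $v$. Where $R\ne0$, the denominator in use is at least $|R|$, so $\psi$ is continuous there. Where $R=0$, continuity follows from $|\psi_j-b_j|\le|R|$. This is property 1.

Finally, in a 2-additive game, $b_i$ is the dividend of $\{i\}$ plus half of each pair dividend involving $i$. This is the Shapley value of $i$. Hence $R=0$ and $\psi$ equals SHAP, which is property 4. ∎
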